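# How Many Blocks Does the Geodesic Length Distribution Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesic lengths in a sparse random network are often computed after replacing the model by a stochastic block model. We determine how many blocks are needed, in the worst case, to reproduce the geodesic length distribution between given node locations to within $\epsilon$ as the network size tends to infinity. We consider undirected models with a bounded, supercritical, irreducible and aperiodic kernel whose leading eigenfunction is bounded below. The answer is

$$\exp\left(\Theta\left(\frac{\log^3(1/\epsilon)}{\log\log(1/\epsilon)}\right)\right).$$

For the lower bound we construct, for each small $\epsilon$, a nearly constant kernel on which every predictor with fewer node labels fails at infinitely many network sizes. This holds even if the error is averaged over node pairs and the predictor is tuned to the size. The upper bound is attained by a coarsening weighted with the leading eigenfunction.

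## I. Introduction

Loomba and Jones [1] describe the geodesic length distribution (GLD) between each pair of node locations in a sparse network model. In applications they group the locations into finitely many blocks and compute with the resulting stochastic block model (SBM). Their Theorem 1 supports this step. It asserts that $2^{\lfloor1/\epsilon\rfloor+1}$ blocks approximate any bounded symmetric kernel to within $O(\epsilon)$ almost everywhere.

That assertion needs correction. Take $V=\{1,2,\dots\}$ with masses $2^{-x}$ and the kernel $2+\mathbf 1\{x=y\}$. Every finite partition places two distinct points in one block, which forces an error of at least $1/2$ on a set of positive measure. (The proof in [1] treats the preimage of an interval as a product set.) The quantity that matters, however, is the GLD. We ask how many blocks it needs.

*Problem setting.* We fix an accuracy $\epsilon$ and let the network size $n$ grow. Each node location receives one of $k$ labels, and the GLD of a pair of locations must be predicted from the two labels. We write

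$$\Xi(\epsilon)\triangleq\frac{\log^3(1/\epsilon)}{\log\log(1/\epsilon)}.$$

*Prior work.* Approximation by finitely many types is a standard tool for inhomogeneous random graphs [2], and has recently been applied to distance-preserving embeddings [3]. The closest quantitative result is the weak regularity lemma. It approximates a bounded kernel in cut norm with $2^{O(\epsilon^{-2})}$ blocks [4], which is optimal [5]. Closeness of kernels does not imply closeness of GLDs, because any fixed change in the leading eigenvalue moves typical lengths by order $\log n$. The limiting GLD was described through branching processes in [6] for rank-one models and in [7] for finitely many types. We know of no earlier bounds on the number of blocks needed to preserve it.

*Our contributions.* For the admissible kernels defined in Sec. II, we prove that $\exp(C\,\Xi(\epsilon))$ blocks give accuracy $\epsilon$ in total variation. Our main result is a matching worst-case lower bound of $\exp(c\,\Xi(\epsilon))$. It holds within any prescribed range $1<a\le\kappa\le b$, with $a<b$, and applies to all predictors based on labels. Thus the exponential count in [1] can be replaced, for the GLD of these models, by a quasi-polynomial one, but not by a polynomial one.

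The rate is a product of three factors. With $M\asymp\log(1/\epsilon)$, a node can carry $M$ bits at each of $M$ frequencies and each of $M/\log M$ delays.

Several ingredients are classical. We count analytic functions by interpolation, following Kolmogorov and Tikhomirov [8]. Coarsening so as to preserve eigenvectors appears in [9]. Lemma 4 combines Carleman linearization [10] with an estimate of the kind used for Krylov methods [11]. Lemma 5 adapts the construction of Böttcher's coordinate [12].

*Overview.* Sec. II expresses the GLD through one function per location. Sec. III gives the upper bound, Sec. IV the lower bound, and Sec. V their scope. The technical lemmas are in the appendices.

## II. Sparse general random network

*Setup.* Nodes $1,\dots,n$ have independent locations $X_i$ in a probability space $(V,\mu)$. Given the locations, undirected edges appear independently with probabilities $\kappa(X_i,X_j)/n$, where $\kappa$ is symmetric and measurable. Let $\lambda_{12}\in\mathbb N\cup\{\infty\}$ be the geodesic length between nodes 1 and 2. The GLD of $(x,y)$ has survival function

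$$\psi^n_l(x,y)\triangleq\mathbb P(\lambda_{12}>l\mid X_1=x,\ X_2=y).$$

We do not condition on membership of the giant component.

Let $T$ be the integral operator with kernel $\kappa$, and let $\langle\cdot,\cdot\rangle$ be the bilinear pairing on $L^2(\mu)$. Let $\tau$ be the largest eigenvalue, with $T\varphi=\tau\varphi$ pointwise and $\|\varphi\|_2=1$. We call $\kappa$ *$L$-admissible* if the following hold.

1. *Sparsity:* $0\le\kappa\le L$.
2. *Supercriticality:* $\tau\ge1+1/L$.
3. *Irreducibility and aperiodicity:* $\tau$ is simple, and all other eigenvalues have smaller modulus.
4. *Uniform positivity:* $\varphi\ge1/L$.

Then $\tau\le L$ and $\varphi\le L$. By the Perron–Frobenius–Jentzsch theorem, every kernel with values in $[a,b]\subset(1,\infty)$ is admissible for some $L=L(a,b)$. So is every supercritical SBM with a primitive block matrix, for some $L$.

Positive constants $c,C$ may change from line to line. They depend only on $L$, or on $a,b$ in the lower bound. We write $\sigma_j(\cdot)$ for the $j$th largest singular value.

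*Profiles.* Consider the branching process in which the children of an individual at $x$ form a Poisson process of intensity $\kappa(x,y)\,d\mu(y)$. Start from $x$, and let $W_x^{(m)}$ be $\tau^{-m}$ times the sum of $\varphi$ over generation $m$. This martingale has a limit $W_x$. The *profile* of $x$ is

$$h_x(s)\triangleq\mathbb Ee^{-sW_x},\qquad \operatorname{Re}s\ge0.$$

Put $q_x\triangleq\mathbb P(W_x=0)$ and $\rho\triangleq1-q$. Conditioning on the first generation gives

$$h(\tau s)=\exp\big(T[h(s)-1]\big).\tag{1}$$

In particular $e^{-2L}\le|h_x(s)|\le1$. Lemma 1 gives

$$h_x(s)=1-s\varphi(x)+O(|s|^2),\qquad |h_x(s)-q_x|\le C(\operatorname{Re}s)^{-c}.\tag{2}$$

For functions of $s$, the norm $\|\cdot\|_\infty$ is the supremum over $[0,\infty)$.

*Limiting form of the GLD.* With $W_x,W_y'$ independent, set

$$F_{xy}(t)\triangleq\mathbb Ee^{-tW_xW_y'},\qquad t_l\triangleq\frac{\tau^{l+1}}{(\tau-1)n}.$$

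Lemma 2 shows that, for all $x,y$,

$$\sup_l|\psi_l^n(x,y)-F_{xy}(t_l)|\longrightarrow0.\tag{3}$$

## III. An approximately equivalent SBM

**Theorem 1 (Sufficient number of blocks).** *Let $\kappa$ be $L$-admissible and $0<\epsilon<\epsilon_0(L)$. There are an SBM with $k\le\exp(C\,\Xi(\epsilon))$ blocks and a measurable map $f:V\to[k]$, both independent of $n$, with the following property. For almost every $(x,y)$, the total variation distance between the GLD of $(x,y)$ and the GLD of $(f(x),f(y))$ in the SBM has upper limit at most $\epsilon$ as $n\to\infty$.*

*Proof.* By Lemma 4, we can partition $V$ into at most $\exp(C\,\Xi(\delta))$ cells $V_i$ on which $h_x$ and $\varphi(x)$ vary by at most $\delta$. Discard null cells, and define

$$\pi_i=\mu(V_i),\qquad\bar\varphi_i^{\,2}=\frac1{\pi_i}\int_{V_i}\varphi^2\,d\mu,\qquad B_{ij}=\frac{\langle\varphi\mathbf 1_{V_i},T(\varphi\mathbf 1_{V_j})\rangle}{\pi_i\pi_j\bar\varphi_i\bar\varphi_j}.$$

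The matrix $(\sqrt{\pi_i}B_{ij}\sqrt{\pi_j})$ is the compression of $T$ to the span of the functions $\varphi\mathbf 1_{V_i}$, which contains $\varphi$. Hence the SBM $(\pi,B)$ has the same strictly dominant eigenvalue $\tau$, with eigenfunction $\bar\varphi$. Cauchy–Schwarz gives $B_{ij}\le L$, so the SBM is $L$-admissible.

The entry $B_{ij}$ is within $C\delta$ of the average of $\kappa$ over $V_i\times V_j$. Take logarithms in Eq. (1) and average over $V_i$. This shows that the cell averages of $h$ solve Eq. (1) for the SBM up to $O(\delta)$. They satisfy the other hypotheses of Lemma 3 by Eq. (2). The SBM profiles therefore obey

$$\|h^B_{f(x)}-h_x\|_\infty\le C\delta^c.$$

Since $F_{xy}(t)=\mathbb Eh_x(tW_y')$, replacing one endpoint at a time gives $\|F_{xy}-F^B_{f(x)f(y)}\|_\infty\le C\delta^c$.

Lemma 1 gives $1-F(t)\le Ct$ and $F(t)-F(\infty)\le Ct^{-c}$ in both models. By Eq. (3), all but $C\delta^c+o(1)$ of each GLD lies at infinity or on the $O(\log(1/\delta))$ lengths with $t_l\in[\delta,1/\delta]$. The upper limit of the total variation distance is thus $O(\delta^c\log(1/\delta))$. Take $\delta$ to be a large fixed power of $\epsilon$. ∎

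*Why the weights are needed.* The maximum likelihood coarsening in [1] averages $\kappa$ without weights. Its leading eigenvalue is smaller than $\tau$ unless $\varphi$ is constant on cells. A first-moment bound then shows that it gives vanishing probability to lengths up to $\log_\tau n+O(1)$. By Eq. (3), its limiting error is at least $\rho(x)\rho(y)$, however fine the fixed partition is.

## IV. A network that needs many blocks

**Theorem 2 (Necessary number of blocks).** *Let $1<a<b$ and $0<\epsilon<\epsilon_0(a,b)$. There are a continuous symmetric kernel with values in $[a,b]$ and infinitely many sizes $n$ for which the following holds. If a measurable map $f:V\to[k]$ and real numbers $\tilde\psi_l(i,j)$ satisfy*

$$\sup_l\iint\big|\psi^n_l(x,y)-\tilde\psi_l(f(x),f(y))\big|\,d\mu(x)\,d\mu(y)\le\epsilon,\tag{4}$$

*then $k\ge\exp(c\,\Xi(\epsilon))$. Both $f$ and $\tilde\psi$ may depend on $n$.*

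We treat Eq. (1) as a circuit. A ladder repeatedly squares a signal, a binary tree multiplies the squares to form many different powers, and long paths delay these powers.

### A. Construction

*The ladder.* The discrete space $V_0$ has a point $*$ of mass $1/2$. For each $i\ge0$ it also has a set $U_i$ of four equally heavy points, of total mass $\mu_i=2^{-i-2}$. Let $p_i,e_i,o_i$ vanish outside $U_i$ and take the following values on it:

$$p_i=(1,1,0,0),\qquad e_i=(1,-1,0,0),\qquad o_i=(1,1,-1,-1).$$

Write $(\mathsf a\vee\mathsf b)(x,y)=\mathsf a(x)\mathsf b(y)+\mathsf b(x)\mathsf a(y)$. For a small constant $\gamma\le(b-a)/12$, fixed in Lemma 5, put

$$\kappa_0=\frac{a+b}2+\gamma\,(e_0\vee1)+\gamma\sum_{i\ge0}e_{i+1}\vee o_i.$$

In this section and Appendix C, the symbols $\tau,\varphi,h$ refer to $\kappa_0$. Its operator preserves the span of $1$ and $e_0$, so $\varphi$ lies in that span. In particular, $\varphi$ is orthogonal to every $o_i$.

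*The tree.* Let $i_0\ge1$ be a constant, fixed in Lemma 7. For a large integer $I$, set

$$M=2^I,\qquad J=2^{I-i_0},\qquad\ell=\lfloor M/I\rfloor,\qquad\theta=M^{-5}.$$

The tree $\mathcal T$ has its root $\varnothing$ at level $i_0$.

- A vertex at level $i<I$ has two children, joined by edges marked 0 and 1.
- A vertex at level $I$ has one child, joined by an edge marked 1.
- A vertex at level $I<i<I+\ell$ has one child, joined by an edge marked 0.

Let $S$ be the set of vertices at levels greater than $I$. It has $N=J\ell$ elements.

*The kernel.* Take $V=V_0\times[-1,1]^{\mathcal T}$, with independent uniform coordinates $\xi_v$. A vertex $v$ at level $i\le I$ has two *modes*, the functions $p_v=p_i\xi_v$ and $e_v=e_i\xi_v$. A vertex $v\in S$ has the single mode $p_v=\mathbf 1_{\{*\}}\xi_v$. There are at most $M^2$ modes.

If $v$ has parent $v'$, let $\bar p_v$ be $p_{v'}$ or $e_{v'}$ according as their edge is marked 0 or 1. For $0<\eta\le\theta$, define

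$$\kappa_\eta=\kappa_0+\theta\sum_{v\ne\varnothing}p_v\vee\bar p_v+\eta\gamma\,(p_\varnothing\vee o_{i_0-1}).$$

For large $I$, this continuous kernel takes values in $[a,b]$. The modes are orthogonal to all functions on $V_0$, so $\kappa_\eta$ has the same $\tau$ and $\varphi$ as $\kappa_0$. Denote its profiles by $h^\eta$.

### B. Counting labels

*Notation.* With $c_0$ from Lemma 1, let $\varpi(0)=1$ and $\varpi(w)=(1+w)\max(1,w^{-c_0})$ for $w>0$. Let $\mathcal A$ consist of the Laplace transforms $H(s)=\int e^{-sw}\,\mathsf m_H(dw)$ of complex measures on $[0,\infty)$ with

$$\|H\|\triangleq\int\varpi\,d|\mathsf m_H|<\infty.$$

Since $\varpi(w+w')\le\varpi(w)\varpi(w')$, this is a Banach algebra. Every profile has norm at most $C$. The dilation $H\mapsto H(\cdot/\tau)$ has norm at most $\tau$.

Put $G(u)=e^{-e^u}-e^{-\tau e^u}$, with $G(-\infty)=0$, and define the symmetric bilinear form

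$$Q_u(H,H')\triangleq\iint G(u+\log ww')\,\mathsf m_H(dw)\,\mathsf m_{H'}(dw').$$

On two profiles it equals $F(e^u)-F(\tau e^u)$, a limiting point probability of the GLD. We have

$$|Q_u(H,H')|\le2\|H\|_\infty\|H'\|,\qquad|Q_u(H,H')|\le Ce^{-c_0|u|}\|H\|\,\|H'\|.\tag{5}$$

The first bound follows by integrating in $w$ first. The second follows from $G(u)\le Ce^{-c_0|u|}$.

*Proof of Theorem 2.* Appendix C supplies real functions $r_v\in\mathcal A$, for $v\in S$, with $\|r_v\|\le C$ and two properties.

First, by Lemma 6, any $z=(*,\xi)$ and $z'=(*,\xi')$ satisfy

$$\|h^\eta_z-h^\eta_{z'}\|\le CM^2\eta,\qquad\Big\|h^\eta_z-h^\eta_{z'}-\eta\sum_{v\in S}(\xi_v-\xi'_v)r_v\Big\|_\infty\le CM^4\eta^{1+c}.\tag{6}$$

Second, by Lemma 8, there are $u_0,\dots,u_{2I}$, congruent modulo $\log\tau$, for which the real matrix

$$\mathbf Q_{(j,v'),v}=Q_{u_j}(r_v,r_{v'})\tag{7}$$

has $p\ge cM^2/I$ singular values of size at least $e^{-CM}$.

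Consider the sizes $n=\lfloor\tau^{l+1}e^{-u_0}/(\tau-1)\rfloor$ as $l\to\infty$. By Eq. (3) and bounded convergence, each $Q_{u_j}(h^\eta_z,h^\eta_y)$ is the $L^1(\mu^2)$ limit of differences of consecutive survival probabilities. Suppose Eq. (4) holds at a sufficiently large size in this sequence. Then each of these functions is within $3\epsilon$, in $L^1(\mu^2)$, of a function of $(f(z),f(y))$.

Let $\mu_*$ be $\mu$ conditioned on the first coordinate being $*$. Draw $z=(*,\xi)$ from $\mu_*$, and let $z'=(*,\xi')$ be a conditionally independent copy given $f(z)$. Independently draw $y=(*,\zeta)$ and $y'=(*,\zeta')$ from $\mu_*$. Since $f(z)=f(z')$ and $\mu_*\le2\mu$,

$$\mathbb E\,|Q_{u_j}(h^\eta_z-h^\eta_{z'},\,h^\eta_y-h^\eta_{y'})|\le48\epsilon.$$

From now on we keep only the coordinates in $S$. Eqs. (5) and (6) give

$$\mathbb E\,\Big|\sum_{v'\in S}(\zeta_{v'}-\zeta'_{v'})\,[\mathbf Q(\xi-\xi')]_{(j,v')}\Big|\le48\epsilon\eta^{-2}+CM^6\eta^c.$$

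The variables $\zeta_{v'}-\zeta'_{v'}$ are independent and centered, with mean absolute value $2/3$. By Jensen's inequality, the left side dominates the mean absolute value of each single term. Summing over the at most $M^3$ rows gives

$$\mathbb E|\mathbf Q(\xi-\xi')|\le CM^9(\epsilon\eta^{-2}+\eta^c).$$

Let $\Pi$ be the projection onto the top $p$ right singular vectors of $\mathbf Q$. Take $\eta=e^{-C_2M}$ with $C_2$ a large constant, and suppose $\epsilon\le\eta^3$. Then $\mathbb E|\Pi(\xi-\xi')|\le e^{-M}/2$, so

$$\mathbb P\big(|\Pi(\xi-\xi')|\le e^{-M}\big)\ge\tfrac12.\tag{8}$$

For fixed $\xi$, this event confines $\xi'$ to a box with $p$ sides of length $2e^{-M}$ and $N-p$ sides of length $2\sqrt N$. Its $\mu_*$-measure is at most $\beta=e^{-Mp}N^{N/2}$. Given a label of $\mu_*$-mass $\pi>0$, the event therefore has conditional probability at most $\beta/\pi$. The left side of Eq. (8) is thus at most $k\beta$. As $N\log N=O(M^2)$,

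$$\log k\ge Mp-\tfrac12N\log N-\log2\ge cM^3/\log M.$$

Finally, choose the largest $I$ with $e^{-3C_2M}\ge\epsilon$. Then $M\asymp\log(1/\epsilon)$. ∎

## V. Discussion

For every fixed sufficiently large $L$, the worst-case number of blocks over $L$-admissible kernels is $\exp(\Theta(\Xi(\epsilon)))$. The upper bound uses one SBM for all large sizes and controls total variation at almost every pair. The lower bound allows arbitrary predictors and averaged errors. None of these choices affects the rate.

*Scope of applications.* The lower bound limits every method that first summarizes each node by a label, including methods with better formulas for the GLD or better inference. In the worst case a summary needs order $\Xi(\epsilon)$ bits per node. This remains true for kernels within any fixed distance of a supercritical Erdős–Rényi kernel.

*Limitations.* The limit $n\to\infty$ is taken at fixed $\epsilon$. The kernel in Theorem 2 depends on $\epsilon$, and the bound is proved along a geometric sequence of sizes. Particular kernels may need far fewer blocks, and so may the GLD pooled over all pairs. Theorem 1 does not cover directed, periodic or critical models, or leading eigenfunctions that approach zero.

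## Appendix A: Technical lemmas for the GLD

All kernels in Appendices A and B are $L$-admissible.

**Lemma 1 (Tails of the martingale limit).** *We have $\mathbb EW_x=\varphi(x)$, $\mathbb Ee^{cW_x}\le C$ and $\rho\ge c$. Eq. (2) holds, and $\mathbb E[W_x^{-c_0};W_x>0]\le C$ for some $c_0=c_0(L)\in(0,1]$.*

*Proof.* The functions $\Lambda_m(s)=\log\mathbb Ee^{sW^{(m)}}$ satisfy $\Lambda_{m+1}(s)=T[e^{\Lambda_m(s/\tau)}-1]$. Put $A=4L^2$. Using $e^y-1\le y+y^2$ on $[0,1]$ and $(A+4L)/\tau\le A$, induction gives

$$\Lambda_m(s)\le(s+As^2)\varphi\qquad(0\le s\le1/A).$$

This proves the exponential moment bound, the formula for the mean, and the first part of Eq. (2). For a small constant $s_1$, it follows that $\rho\ge1-h(s_1)\ge c$.

The function $\vartheta(s)=\inf_x(1-h_x(s))/\rho(x)$ is nondecreasing, with $\vartheta(s_1)\ge c$. Since $q=e^{-T\rho}$, Eq. (1) and the binomial series give, with $\vartheta=\vartheta(s)$,

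$$1-h(\tau s)\ge1-(1-\rho)^{\vartheta}\ge\vartheta\rho+\tfrac12\vartheta(1-\vartheta)\rho^2.$$

Hence $1-\vartheta(\tau s)\le(1-c)(1-\vartheta(s))$ for $s\ge s_1$, and so $h(s)-q\le Cs^{-c}$. The remaining claims follow from $|h(s)-q|\le h(\operatorname{Re}s)-q$ and $\mathbb P(0<W<1/s)\le e\,(h(s)-q)$. ∎

The next lemma is the bounded-kernel version of the approximations in [6, 7]. We include a proof for completeness.

**Lemma 2 (Limiting GLD).** *Eq. (3) holds.*

*Proof.* First let $t_l$ stay in a compact subset of $(0,\infty)$, on which the constants below may depend. Fix $K$, and write $l-K=l_1+l_2$ with $|l_1-l_2|\le1$. Explore the balls of radii $l_1,l_2$ around nodes 1 and 2, revealing each location only when its node is discovered.

While at most $m$ nodes have been discovered, the other locations are independent with $\mu$-density $1+O(m/n)$. Except with probability $O(m/n)$, an exploration step can therefore be coupled to Poisson offspring and creates no new edge to a discovered node. Take $m=n^{1/2}\tau^{-K/4}$. The two branching processes have expected total size $O(n^{1/2}\tau^{-K/2})$. So, with probability $1-O(\tau^{-K/4})$, the balls are disjoint and agree with two independent branching processes.

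On this event, let $A_1,A_2$ be their last generations. Then $\lambda_{12}\le l$ exactly when a path of length at most $K$ joins $A_1$ to $A_2$ through undiscovered nodes. The conditional mean number of such paths is

$$\frac{1+o(1)}n\sum_{j\le K}\ \sum_{i\in A_1,\ i'\in A_2}\kappa^{(j)}(X_i,X_{i'}),$$

where $\kappa^{(j)}$ is the kernel of $T^j$. For $j\ge2$ we have $\kappa^{(j)}(x,y)=\langle\kappa(x,\cdot),T^{j-2}\kappa(y,\cdot)\rangle$. Admissibility thus gives $\kappa^{(j)}/(\tau^j\varphi\otimes\varphi)\to1$ uniformly. The mean is therefore $t_lW_x^{(l_1)}W_y'^{(l_2)}$, with a relative error that vanishes as $n\to\infty$ and then $K\to\infty$.

Call two paths neighbors if they coincide or share an interior node. The presence of a path is independent of all its non-neighbors jointly. By the Chen–Stein bound [13], the probability of no path differs from the Poisson value by at most $b_1+b_2$. Here $b_1$ sums the products of probabilities of neighbors, and $b_2$ sums the joint probabilities of distinct neighbors.

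Direct counting gives $b_1=O_K(1/n)$. The union of two distinct neighbors, with $v$ interior nodes and $r\in\{2,3,4\}$ end nodes, has at least $v+r-1$ edges. It has at least $v+2$ edges if $r=2$. As $|A_i|\le\sqrt n$, this gives $b_2=O_K(n^{-1/2})$. Letting $n\to\infty$ and then $K\to\infty$ proves the claim on compact ranges of $t_l$.

Monotonicity in $l$ extends the claim to all lengths, provided $\liminf\mathbb P(\lambda_{12}=\infty)\ge F_{xy}(\infty)$. The same coupling bounds this lower limit below by the probability that one of the two processes dies out. Since $q\le1-c$, Lévy's zero–one law shows that extinction coincides almost surely with $W=0$. That probability is therefore $F_{xy}(\infty)$. ∎

**Lemma 3 (Stability).** *Let $0<\delta<1$. Suppose that functions $\tilde h_x:[0,\infty]\to[0,1]$ solve Eq. (1) up to $C\delta$, and that*

$$|\tilde h_x(s)-1+s\varphi(x)|\le C(\delta+s^2),\qquad|\tilde h_x(s)-\tilde h_x(\infty)|\le Cs^{-c}.$$

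*Then $\sup_x\|\tilde h_x-h_x\|_\infty\le C\delta^c$.*

*Proof.* Let $E(s)=\sup_x|\tilde h_x(s)-h_x(s)|/\varphi(x)$. The exponential is 1-Lipschitz on the negative axis, so $E(\tau s)\le\tau E(s)+C\delta$. Also $E(s)\le C\delta$ for $s\le\sqrt\delta$. Iterating gives $E(s)\le C(\delta+s\sqrt\delta)$, which suffices for $s\le\delta^{-1/4}$. Beyond that point both functions vary by $O(\delta^c)$. ∎

## Appendix B: Counting profiles

**Lemma 4 (Entropy of profiles).** *For small $\delta$, there is a measurable partition of $V$ into at most $\exp(C\,\Xi(\delta))$ cells such that $\|h_x-h_{x'}\|_\infty\le\delta$ and $|\varphi(x)-\varphi(x')|\le\delta$ within each cell.*

*Proof. Linearization.* Put $z(s)=q^{-1/2}(h(s)-q)\in L^2(\mu)$. Eq. (1) becomes

$$z(\tau s)=\sum_{j\ge1}\mathsf F_j\,z(s)^{\otimes j},$$

where $\mathsf F_j$ has kernel $q_x^{1/2}\prod_{i\le j}[\kappa(x,y_i)q_{y_i}^{1/2}]/j!$. Its Hilbert–Schmidt norm is at most $L^j/j!$.

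The operator $\mathsf F_1$ has a symmetric nonnegative kernel, and $qT\rho=-q\log q\le(1-c)\rho$. Schur's test with the function $q^{-1/2}\rho$ gives $\|\mathsf F_1\|\le1-c$. Its Schatten norms satisfy $\|\mathsf F_1\|_p^p\le(1-c)^{p-2}L^2$. We can therefore fix a large $p\ge2$ and then a small $r>0$ such that

$$\sum_{j\ge1}r^{j-1}\|\mathsf F_j\|_p\le1-c.$$

Choose a constant $s_0$ with $\|z(s)\|_2\le r/2$ for $s\ge s_0$. For these $s$, the vector $Z(s)=\bigoplus_{j\ge1}(z(s)/r)^{\otimes j}$ satisfies $Z(\tau s)=\mathsf CZ(s)$, where

$$\mathsf C=\sum_{i\ge1}\ \sum_{j_1,\dots,j_i\ge1}(r^{j_1-1}\mathsf F_{j_1})\otimes\dots\otimes(r^{j_i-1}\mathsf F_{j_i}).$$

Schatten norms multiply under tensor products, so $\|\mathsf C\|_p\le C$. Expanding Eq. (1) at a single location also gives $h_x(\tau s)-q_x=\langle w_x,Z(s)\rangle$, with $\|w_x\|\le C$.

*One orbit.* Fix $s\in[s_0,\tau s_0]$. Let $\mathsf X$ send the $m$th basis vector of $\ell^2$ to $Z(\tau^ms)$, for $m\ge0$. By Eq. (2), its Hilbert–Schmidt norm is at most $C$. Deleting its first column gives $\mathsf{CX}$, so $\sigma_{j+1}(\mathsf X)\le\sigma_j(\mathsf{CX})$. Horn's inequality [14] states that

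$$\prod_{j\le d}\sigma_j(\mathsf{CX})\le\prod_{j\le d}\sigma_j(\mathsf C)\sigma_j(\mathsf X).$$

Cancel common factors (there is nothing to prove if $\sigma_{d+1}(\mathsf X)=0$) and apply the arithmetic–geometric mean inequality:

$$\sigma_{d+1}(\mathsf X)\le\sigma_1(\mathsf X)\prod_{j\le d}\sigma_j(\mathsf C)\le C\,(Cd^{-1/p})^d.$$

With $M=\log(1/\delta)$, this is at most $\delta^2$ for some $d=O(M/\log M)$. The sequences $(h_x(\tau^{m+1}s)-q_x)_{m\ge0}=\mathsf X^*w_x$ thus lie within $C\delta^2$ of a $d$-dimensional ball of radius $C$. They fall into $\exp(O(M^2/\log M))$ classes of diameter $C\delta^2$.

*Interpolation.* For a function bounded and analytic in a fixed ellipse around an interval, interpolation at $m$ Chebyshev points has error $O(e^{-cm})$ and Lebesgue constant $O(\log m)$ [15]. This applies uniformly to the functions $h_x(\tau^j\cdot)$ on $[s_0,\tau s_0]$. By the exponential moment in Lemma 1, it also applies to $h_x$ on $[0,\tau s_0]$.

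Take the common refinement of the classes above over $O(M)$ Chebyshev points $s$. Also record $q_x$, $\varphi(x)$ and the values of $h_x$ at $O(M)$ Chebyshev points of $[0,\tau s_0]$, each to accuracy $\delta^2$. This gives $\exp(O(M^3/\log M))$ cells. Profiles in one cell differ by $O(\delta^2\log M)$, which is at most $\delta$. ∎

## Appendix C: Technical lemmas for the lower bound

Throughout, $I$ is sufficiently large in terms of $a$ and $b$.

### 1. The ladder

For $\kappa_0$, Eq. (1) gives $h=\Phi\exp\sum_i(\alpha_ie_i+\beta_io_i)$, where $\Phi=h_*$ and

$$\alpha_0(\tau s)=\gamma\langle1,h(s)-1\rangle,\qquad\alpha_{i+1}(\tau s)=\gamma\langle o_i,h(s)\rangle,\qquad\beta_i(\tau s)=\gamma\langle e_{i+1},h(s)\rangle.$$

In particular $|\alpha_i|,|\beta_i|\le2\gamma2^{-i}$ on $\operatorname{Re}s\ge0$.

**Lemma 5 (Repeated squaring).** *For small $\gamma$, there are a closed disc $\mathcal D\subset\{s\ne0:|\arg s|\le\pi/6\}$, a nonconstant analytic function $\chi$ near $\mathcal D$, and constants $c_i$ with $|c_i|\ge e^{-C2^i}$, such that for $s\in\mathcal D$ and integers $i,k\ge0$,*

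$$\alpha_i(\tau^is)=c_i\exp\big(2^i\chi(s)+O(e^{-ci})\big),\tag{9}$$

$$|\alpha_i(\tau^{i-k}s)|\le\tau^{-k2^{i-1}}|\alpha_i(\tau^is)|.\tag{10}$$

*Proof.* Direct evaluation gives

$$\langle o_i,h\rangle=\tfrac{\mu_i}2\Phi\,(e^{\beta_i}\cosh\alpha_i-e^{-\beta_i}),\qquad\langle e_i,h\rangle=\tfrac{\mu_i}2\Phi\,e^{\beta_i}\sinh\alpha_i.$$

So $A_i(s)=\alpha_i(\tau^is)$ satisfies, with an absolute implied constant,

$$A_{i+1}(s)=\tfrac{\gamma\mu_i}4\Phi(\tau^is)\Big[A_i(s)^2+O(\gamma2^{-i})\big(|A_i(s)|^2+|A_{i+1}(s/\tau^2)|\big)\Big].\tag{11}$$

We show by induction that, on a small half-disc $\{|s|<r,\ \operatorname{Re}s>0\}$,

$$A_i(s)=c_i's^{2^i}e^{E_i(s)},\qquad E_i\text{ analytic},\qquad|E_i|\le2^{i-2}\log\tau.\tag{12}$$

For $i=0$ this follows from Eq. (2), with $c_0'\ne0$ and $E_0=O(|s|)$.

Eq. (12) implies Eq. (10) on the half-disc. Apply Eq. (11) at all the points $s/\tau^k$ and take the supremum, which is finite. For small $\gamma$, absorbing the last term gives

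$$\sup_{k\ge0}|A_{i+1}(s/\tau^k)|\le2|A_i(s)|^2.$$

Eq. (11) then yields $c'_{i+1}=\gamma\mu_ic_i'^2/4$ and

$$E_{i+1}=2E_i+\log\Phi(\tau^is)+\varepsilon_i,\qquad\varepsilon_i=O(\gamma2^{-i}),$$

with $\varepsilon_i$ analytic. Consequently

$$2^{-i-1}|E_{i+1}|\le|E_0|+\sum_{j\ge0}2^{-j-1}|\log\Phi(\tau^js)|+O(\gamma).$$

The function $\log\Phi$ is bounded and tends to zero at the origin. Choosing first $\gamma$ and then $r$ small makes the right side at most $\frac14\log a\le\frac14\log\tau$. This closes the induction.

Let $\mathcal D$ have center $r/2$ and radius $r/4$. Put $\varepsilon'_j=\log\Phi(\tau^js)-\log q_*+\varepsilon_j$, which is $O(e^{-cj})$ on $\mathcal D$ by Eq. (2). Then Eq. (9) holds with

$$\chi=\log s+E_0+\sum_j2^{-j-1}\varepsilon'_j,\qquad c_i=c_i'q_*^{2^i-1}.$$

The function $\chi$ is nonconstant because $\chi-\log s$ is bounded on the half-disc. The bound on $c_i$ follows from $\sum_j2^{-j}|\log\mu_j|<\infty$. ∎

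### 2. The tree

Write $\mathsf a\sim\mathsf b$ if the two modes are $p_v$ and $\bar p_v$ for some $v$. Each mode has at most two neighbors. Consider the linear system

$$g_{\mathsf a}(\tau s)=\theta\sum_{\mathsf b\sim\mathsf a}\sum_{\mathsf c}\langle\mathsf b,h(s)\mathsf c\rangle\,g_{\mathsf c}(s)+\mathbf 1\{\mathsf a=p_\varnothing\}\,\alpha_{i_0}(\tau s).\tag{13}$$

The coefficient $\langle\mathsf b,h\mathsf c\rangle$ vanishes unless both modes belong to one vertex. At level $i$ it equals

$$\Phi\times\begin{cases}\frac16\mu_ie^{\beta_i}\cosh\alpha_i,&i\le I,\ \mathsf b=\mathsf c,\\[2pt] \frac16\mu_ie^{\beta_i}\sinh\alpha_i,&i\le I,\ \mathsf b\ne\mathsf c,\\[2pt] \frac16,&i>I.\end{cases}\tag{14}$$

So Eq. (13) is a contraction with constant $O(\theta)$, both in $\mathcal A$ and in the supremum norm. Its solution has $\|g_{\mathsf a}\|\le C$ and $g_{\mathsf a}(0)=0$. For $v\in S$, define $r_v\triangleq\Phi g_{p_v}$.

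**Lemma 6 (Linear response).** *Eq. (6) holds.*

*Proof.* Eq. (1) for $\kappa_\eta$ gives

$$h^\eta_{(x,\xi)}=h^\eta_{(x,0)}\exp\sum_{\mathsf a}g^\eta_{\mathsf a}\,\mathsf a(x,\xi),$$

where

$$g^\eta_{\mathsf a}(\tau s)=\theta\sum_{\mathsf b\sim\mathsf a}\langle\mathsf b,h^\eta(s)\rangle+\eta\gamma\,\mathbf 1\{\mathsf a=p_\varnothing\}\langle o_{i_0-1},h^\eta(s)\rangle.\tag{15}$$

Let $Y=\max\|g^\eta_{\mathsf a}\|$. Eq. (15) gives $Y\le C\theta$, and hence $\|h^\eta_{(x,\xi)}-h^\eta_{(x,0)}\|\le CM^2Y$. The modes have mean zero in $\xi$, so Eq. (15) now gives $Y\le C\theta M^2Y+C\eta$. Thus $Y\le C\eta$, which proves the first bound.

The base profiles $h$ solve Eq. (1) for $\kappa_\eta$ up to $O(\eta)$. By Lemma 3, $h^\eta=h+O(\eta^c)$ uniformly on $[0,\infty)$, where we may take $c\le1$. Expanding the exponential gives

$$h^\eta_{(x,\xi)}=h^\eta_{(x,0)}+h_x\sum_{\mathsf a}g^\eta_{\mathsf a}\,\mathsf a(x,\xi)+O(M^4\eta^{1+c}).$$

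Substituting this into Eq. (15) shows that $g^\eta/\eta$ solves Eq. (13) up to $O(\eta^c)$. By contraction, $\|g^\eta_{\mathsf a}-\eta g_{\mathsf a}\|_\infty\le C\eta^{1+c}$. The last display at $x=*$ gives the second bound. ∎

**Lemma 7 (Many frequencies at each level).** *For a suitable constant $i_0$, there are $s_1,\dots,s_J\in\mathcal D$ with the following property. For $I<i\le I+\ell$ and $k\in\mathbb Z$, let $\mathbf R_{i,k}$ be the $J\times J$ matrix with entries $r_v(\tau^{i+k}s_\nu)$, with rows $\nu$ and with columns $v$ at level $i$. Then $\|\mathbf R_{i,k}\|\le CJ$, and*

$$\|\mathbf R_{i,k}\|\le CJ\tau^{-|k|M/2}\quad(k<0),\qquad\sigma_{J/2}(\mathbf R_{i,0})\ge e^{-C_1M}.$$

*Proof.* The first bound follows from $\|r_v\|\le C$.

Iterating Eq. (13) writes $g_{p_v}(t)$ as a sum over walks in $\mathcal T$ from the root to $v$. A walk of length $m$ has weight

$$\theta^m\,\alpha_{i_0}(\tau^{-m}t)\prod_{j=0}^{m-1}\langle\mathsf b_j,h(\tau^{j-m}t)\mathsf c_j\rangle.$$

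Here $\mathsf c_j$ and $\mathsf b_j$ are the modes through which it enters and leaves its $j$th vertex, and $\mathsf c_0=p_\varnothing$.

Call a step an *advance* if it crosses an edge of the direct path to $v$ for the first time. An advance along an edge marked 1 carries the factor $\sinh$ in Eq. (14), since the vertex it leaves can only have been entered through its $p$-mode. The advance from level $j$ occurs at least $i-j$ steps before the end. For $t=\tau^{i+k}s$ with $k\le0$ and $s\in\mathcal D$, its factor is therefore evaluated at $\tau^{j-k'}s$ for some $k'\ge|k|$.

If $k<0$, Eq. (10) bounds the factor of the advance from level $I$ by $\tau^{-|k|M/2}$. All other factors have modulus at most 1, and there are at most $3^m$ walks of length $m$. This proves the second bound.

Now let $k=0$. Compare the direct walk with a walk that has $e\ge1$ extra steps.

- The last $i-i_0$ factors $\Phi$ are the same for both walks.
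- By Eq. (10), the source term and the remaining factors of the advances increase by at most $\prod_j(1+O(\gamma2^{-j}))\le C$ in total.
- All further factors have modulus at most 1.

The ratio of the weights is thus at most $C\theta^e$. Choosing the positions and directions of the non-advancing steps shows that there are at most $\binom{i-i_0+e}{e}3^e\le(3M)^e$ such walks. The direct walk therefore gives $g_{p_v}(\tau^is)$ with relative error $O(M\theta)$.

Read the marks on the edges leaving levels $i_0,\dots,I-1$ as the binary digits, least significant first, of $j(v)\in\{0,\dots,J-1\}$. Among the vertices at level $i$, the direct weight depends on $v$ only through one factor $\tanh\alpha_j(\tau^js)$ for each digit 1. Eq. (9) gives

$$r_v(\tau^is)=X_i(s)\,Y_v\,e^{j(v)2^{i_0}\chi(s)}\big[1+O(e^{-ci_0})+O(M\theta)\big],$$

where $X_i$ does not depend on $v$ and $Y_v$ does not depend on $s$. Both have modulus at least $e^{-CM}$. For $X_i$ this uses $\theta^{I+\ell}\ge e^{-CM}$, $|\Phi|\ge e^{-2b}$, $\prod_{j\le I}\mu_j\ge e^{-CI^2}$ and Eq. (9).

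Since $\chi$ is an open map, $\chi(\mathcal D)$ contains a vertical segment. Fix $i_0$ so large that this segment is longer than $2\pi2^{-i_0}$ and the relative error above is at most $1/4$. Choose $s_\nu$ with $\chi(s_\nu)=\chi_0+2\pi\mathrm i\nu/M$ on the segment. Then

$$\mathbf R_{i,0}=\mathbf D(\mathbf U+\mathbf E)\mathbf D',$$

where $\mathbf U$ is the unitary Fourier matrix and $\|\mathbf E\|_{\rm HS}^2\le J/16$. The matrices $\mathbf D,\mathbf D'$ are diagonal, with diagonal entries of modulus at least $e^{-CM}$. At most $J/4$ singular values of $\mathbf E$ exceed $1/2$, so $\sigma_{J/2}(\mathbf U+\mathbf E)\ge1/2$. ∎

### 3. Choosing the network size

**Lemma 8 (Rank of the pairing).** *There are $u_0,\dots,u_{2I}$, congruent modulo $\log\tau$, such that the matrix $\mathbf Q$ in Eq. (7) has at least $cM^2/I$ singular values of size at least $e^{-CM}$.*

*Proof. Independence of the delays.* Fix an integer $K\ge4(C_1+1)/\log\tau$, and put $R=\lfloor\ell/K\rfloor$. Write each $0\le m<IR$ as $m=jR+m_0$ with $0\le m_0<R$. Let group $m$ consist of the $J$ functions $r_v(\tau^{-jKR}\,\cdot)$ with $v$ at level $i=I+1+Km_0$. There are $N'=IRJ\asymp M^2$ functions in all, each of norm at most $e^{CM}$.

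Evaluate them at the $N'$ points $\tau^{I+1+Km'}s_\nu$, where $0\le m'<IR$. Block $(m',m)$ of the resulting matrix is $\mathbf R_{i,K(m'-m)}$. Compress each block row and block column to the top $J/2$ singular directions of its diagonal block. The diagonal blocks then have all singular values at least $e^{-C_1M}$.

Multiplying block $(m',m)$ by $e^{(C_1+1)M(m-m')}$ preserves the determinant. By Lemma 7, it leaves every off-diagonal block with norm at most $CJe^{-(C_1+1)M}$. The compressed matrix therefore has determinant of modulus at least $(e^{-C_1M}/2)^{N'/2}$. Its norm before rescaling is at most $CM^2$. Hence at least $D=N'/4$ of its singular values are at least $e^{-CM}$.

We obtain a $D$-dimensional space of coefficient vectors in which every unit vector gives a linear combination $H$ with $\|H\|\le e^{CM}$ and $|H(s)|\ge e^{-CM}$ at some evaluation point.

*Passage to the real axis.* For $|\arg s|\le\pi/6$, the three-lines theorem in the variable $\log s$ gives $|H(s)|\le\|H\|_\infty^{2/3}\|H\|^{1/3}$. So $\|H\|_\infty\ge e^{-CM}$.

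Let $\Delta H(u)=H(e^u)-H(\tau e^u)$. Since $H(0)=0$,

$$H(e^u)=-\sum_{k\ge1}\Delta H(u-k\log\tau).$$

Eq. (5) with $H'(s)=e^{-s}$ gives $|\Delta H(u)|\le e^{CM-c_0|u|}$. All but $O(M)$ terms of the sum are thus negligible, and $\sup|\Delta H|\ge e^{-CM}$. As $\Delta H$ is $e^{CM}$-Lipschitz, its $L^2(\mathbb R)$ norm is also at least $e^{-CM}$.

Set

$$\hat G(\omega)=\int e^{\mathrm i\omega u}G(u)\,du=\Gamma(\mathrm i\omega)(1-\tau^{-\mathrm i\omega}),\qquad\hat{\mathsf m}_H(\omega)=\int_{w>0}w^{-\mathrm i\omega}\,\mathsf m_H(dw).$$

Then $|\hat G(\omega)|\le Ce^{-|\omega|}$. The Fourier transforms of $\Delta H$ and of $u\mapsto Q_u(H,H')$ are $\hat G\hat{\mathsf m}_H$ and $\hat G\hat{\mathsf m}_H\hat{\mathsf m}_{H'}$. Define

$$\|H\|_*^2=\frac1{2\pi}\int|\hat G|\,|\hat{\mathsf m}_H|^2\,d\omega.$$

Plancherel's identity gives $\|H\|_*\ge e^{-CM}$ for our combinations. Fourier inversion and Cauchy–Schwarz give $|Q_u(H,H')|\le\|H\|_*\|H'\|_*$.

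*Averaging over $u$.* Choose a $\|\cdot\|_*$-orthonormal basis $H_1,\dots,H_D$ of our space. Its coefficient vectors have length at most $e^{CM}$. The matrix $\mathbf S_u=(Q_u(H_i,H_j))_{i,j}$ has operator norm at most 1.

The function $\Omega=|\hat G|\sum_i|\hat{\mathsf m}_{H_i}|^2$ has integral $2\pi D$ and is at most $e^{CM-|\omega|}$. Half of its integral therefore lies in an interval of length $CM$. By Plancherel and Cauchy–Schwarz,

$$\int\|\mathbf S_u\|_{\rm HS}^2\,du=\frac1{2\pi}\int\Omega^2\,d\omega\ge\frac{cD^2}M.$$

By Eq. (5), half of the left integral also lies in an interval of length $CM$. So some $u_0$ has

$$\|\mathbf S_{u_0}\|_{\rm HS}^2\ge cD^2/M^2\ge cD.$$

Since the operator norm is at most 1, at least $cD$ singular values of $\mathbf S_{u_0}$ exceed a positive constant. Consequently the matrix $\mathbf P$ of $Q_{u_0}$ on our $N'$ functions has at least $cM^2$ singular values of size at least $e^{-CM}$.

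*Removing the dilations.* Put $u_j=u_0-jKR\log\tau$. Then

$$Q_{u_0}\big(r_v(\tau^{-jKR}\cdot),\,r_{v'}(\tau^{-j'KR}\cdot)\big)=Q_{u_{j+j'}}(r_v,r_{v'}).$$

For each of the $I$ values of $j$, the corresponding columns of $\mathbf P$ thus form a submatrix of $\mathbf Q$. Approximating each submatrix by a matrix of rank $p$ gives $\sigma_{Ip+1}(\mathbf P)\le I\,\sigma_{p+1}(\mathbf Q)$ for every $p$. Taking $p=\lfloor cM^2/I\rfloor$ with $c$ small proves the lemma. ∎
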